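# The Price of a Pure Top Bin: Worst-Case Limits of BBE and (TED)ⁿ with Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Best Bin Estimation (BBE) recovers the fraction of positives in unlabeled data whenever a classifier's highest scores are given only to positives. Does positive-versus-unlabeled training produce such a *pure top bin*? We answer this in the worst case for unregularized logistic regression on fixed features, with separable classes on a finite domain and unlimited data.

The answer depends on the one-sided error $\rho$ with which the features approximate the label. The bias of BBE is $O(\rho^2\log(2/\rho))$, and this order is attained when the features are sufficiently incoherent. Halfspaces of margin $\gamma\ge1/d$ on the $d$-cube then require $\exp(\Omega(\gamma^{-1/2}))$ features: with fewer, every model that contains the affine functions can drive BBE to nearly $1$. Conversely, $d^2\exp(O(\gamma^{-1/2}))$ features suffice.

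Iteration does not remove the obstacle. On sufficiently incoherent features, (TED)ⁿ with whitened gradient steps of bounded size can keep a bias of $\Omega(\rho^2)$ for every $n$, so it too needs exponentially many features.

## 1 Introduction

If a model can separate positives from negatives perfectly, will training it on positives versus unlabeled data put at least a few positives at the top? Garg et al. [1] showed that this modest outcome suffices for Mixture Proportion Estimation (MPE). Given a pure top bin, their estimator BBE finds the mixture proportion $\alpha$ at the parametric rate.

Earlier methods [2, 3] asked for the Bayes-optimal positive-versus-unlabeled (PvU) classifier. A pure top bin appears to be a much weaker demand, and a toy example in [1] has one although the Bayes classifier lies outside the model. That paper leaves open when PvU training yields a pure top bin. It also proposes (TED)ⁿ, which improves the bin in practice by repeatedly discarding high-scoring unlabeled points and training again.

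We study these questions for logistic models on arbitrary fixed features. We work in population, fix $\alpha\in(0,1)$, and take the worst case over distributions on given disjoint finite class regions. We prove three results.

(i) **The worst-case bias.** A single approximation error $\rho\in[0,1]$ governs BBE. For sufficiently incoherent features, the worst limit of BBE exceeds $\alpha$ by $\Theta(\rho^2\log(2/\rho))$ and falls short of $1$ by $\Theta(1-\rho)$. Supervised learning needs only $\rho<1$, while representing the Bayes PvU classifier needs $\rho=0$. As a distribution-free requirement on such features, a pure top bin is therefore essentially as demanding as Bayes optimality.

(ii) **The number of features.** For halfspaces of margin $1/d$ on the $d$-cube, the $d+1$ affine features suffice for supervised learning. To give BBE a small constant bias, they must be extended to $\exp(\Theta(\sqrt d))$ features.

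(iii) **The effect of discarding.** On sufficiently incoherent features, (TED)ⁿ with whitened gradient steps of size at most $4\alpha$ improves the worst-case bias by at most a logarithmic factor, whatever $n$ is. With ordinary gradient steps, it can report nearly $1$ forever on five linearly separable points in the plane.

The lower bounds share one construction. We find a set of inputs on which the model can fit any scores that obey a single linear equation. On that set we prescribe a bad ranking, and then solve for a distribution that makes it optimal.

## 2 Related Work

Elkan and Noto [4] introduced PvU classifiers for MPE. Blanchard et al. [5] and Scott [6] established identifiability and rates. The guarantees for BBE in [1, 7] treat the classifier as given. For the Conditional Value Ignoring Risk (CVIR) objective used in (TED)ⁿ, [1] proves that global minimizers under the 0-1 loss are perfect on separable data. Garg et al. [7] prove that gradient descent on CVIR succeeds for linear models in a Gaussian setup. We know of no earlier characterization of the bias that training itself introduces.

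PvU training is learning under one-sided label noise, and the closest negative result is that of Long and Servedio [8]. They show that symmetric noise can reduce a convex loss minimizer over linear functions to chance accuracy. Our use of overconfident positives to hold the model in place descends from their example. Mansour et al. [9] extend the example to asymmetric losses and show that richer models solve it. Daniely et al. [10] prove lower bounds for general feature maps, but under adversarial noise.

These results concern classification error, which does not determine purity, since a classifier can be at chance and still have a pure top bin. Our bounds control every threshold, including those whose bins have tiny mass. They limit a training method and not the problem, because margin halfspaces can be learned from PU data in polynomial time through statistical queries [11, 12].

One-sided approximation comes from complexity theory [13], and Kanade and Thaler [14] used it to design reliable learners. Our dimension estimate is a one-sided variant of the bound of Klivans and Sherstov [15] for disjunctions. It combines the degree argument of Nisan and Szegedy [16] with Sherstov's pattern matrix method [17]. We add a truncation step, based on barycentric spanners [18], because our approximants may be unbounded.

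## 3 Problem Setup

Let $A$ and $B$ be disjoint nonempty finite sets. An *instance* consists of a positive distribution $P_p$ on $A$ and a negative distribution $P_n$ on $B$. The unlabeled distribution is $P_u=\alpha P_p+(1-\alpha)P_n$. Unless stated otherwise, $c,C>0$ depend only on $\alpha$.

A *model* is a linear space $V$ of real functions that contains the constants. With $\sigma(z)=1/(1+e^{-z})$, PvU training minimizes
$$R(h)=E_p\log(1+e^{-h})+E_u\log(1+e^{h}),\qquad h\in V.$$
A *PvU classifier* is any limit $f$ of $\sigma(h_j)$ on the support of $P_u$, where $(h_j)$ is a minimizing sequence. In all our examples the minimizer exists and is unique on that support.

Write $q_p(s)=P_p(f\ge s)$, and define $q_n$ and $q_u$ likewise. As its held-out sample grows, BBE converges [1, Theorem 1] to
$$\alpha^*(f)=\min_{s:\,q_p(s)>0}\frac{q_u(s)}{q_p(s)}\in[\alpha,1].$$
This equals $\alpha$ exactly when $f$ has a pure top bin. Let $\beta$ be the supremum of $\alpha^*(f)$ over all instances on $(A,B)$ and their PvU classifiers.

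The *one-sided approximation error* is
$$\rho=\min\{r:\ \text{some } v\in V \text{ has } v\le0 \text{ on } B \text{ and } 1-r\le v\le1 \text{ on } A\}.$$
Thus $\rho<1$ exactly when $V$ separates the classes. Also, $\rho=0$ exactly when the Bayes PvU classifier $\mathbf 1_A/(1+\alpha)$ is a limit of functions $\sigma(h)$ with $h\in V$.

For $\kappa\in(0,1)$, we call $V$ *$\kappa$-incoherent* on $A\cup B$ if each point $x$ has some $v\in V$ with $v(x)=1$ and $|v|\le\kappa$ at all other points. This holds, for example, when $V$ contains the linear functions and the inputs are unit vectors whose pairwise inner products are at most $\kappa$ in absolute value.

## 4 Mixture Proportion Estimation

We first determine the worst-case limit of BBE. Proofs for this section are in Appendix A.

**Theorem 1.**

(a) *Every model satisfies*
$$\beta-\alpha\le C\rho^2\log(2/\rho)\qquad\text{and}\qquad 1-\beta\ge c(1-\rho).$$

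(b) *Every $\kappa$-incoherent model satisfies*
$$\beta-\alpha\ge c\rho^2\log(2/\rho)\ \text{ if }\rho\ge20\kappa,\qquad\text{and}\qquad 1-\beta\le C(1-\rho+\kappa).$$

Here $\rho^2\log(2/\rho)$ is read as $0$ at $\rho=0$. So $\rho=0$ guarantees a pure top bin on every instance, and a $\kappa$-incoherent model has that guarantee only if $\rho<20\kappa$.

Part (b) rests on the following lemma.

**Lemma 1.** *If $\rho>0$, there is a function $\psi$ with support $S\subseteq A\cup B$ such that*
$$V|_S=\Big\{h\in\mathbb R^S:\ \sum_x\psi(x)h(x)=0\Big\}.$$
*It is negative on $B\cap S$. The sums of $|\psi|$ over*
$$A_1=\{x\in A:\psi(x)>0\},\qquad A_2=\{x\in A:\psi(x)<0\},\qquad B\cap S$$
*are $1$, $1-\rho$ and $\rho$, respectively. If $V$ is $\kappa$-incoherent, then $|\psi|\le2\kappa$.*

The equation acts as a lever. The model can lower the scores of some negatives by raising the scores of others, and suitable probabilities make this trade worthwhile. Incoherence lets us divide the negatives between the two ends of the lever in almost any proportion.

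We next ask how many features keep the bias small. Call $A,B\subseteq\{\pm1\}^d$ *$\gamma$-separated* if, for some unit vector $w$ and some $\theta$, the value $\langle w,x\rangle/\sqrt d$ is at least $\theta+\gamma$ on $A$ and at most $\theta-\gamma$ on $B$. The following result needs no incoherence assumption.

**Theorem 2.** *For $\alpha,\varepsilon\in(0,1)$ there are $c,C>0$ such that the following hold for all $d$ and all $\gamma\in[1/d,1]$.*

(a) *Let $V$ be any model on $\{\pm1\}^d$ that contains the affine functions and has $\dim V\le\exp(c/\sqrt\gamma)$. On some $\gamma$-separated instance, its PvU classifier has $\alpha^*(f)\ge1-\varepsilon$.*

(b) *Some model that contains the affine functions and has $\dim V\le d^2\exp(C/\sqrt\gamma)$ achieves $\alpha^*(f)\le\alpha+\varepsilon$ on every $\gamma$-separated instance.*

In part (a), the label is a disjunction of input bits or their negations, and the model contains a perfect classifier. BBE nevertheless reports that almost all the unlabeled data are positive.

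**Comparison with existing conditions.** For an individual distribution, purity is indeed weaker than the Bayes optimality required in [2, 3]. Theorem 1 shows that, for incoherent models, the difference essentially disappears once the distribution may vary.

Some hypothesis such as incoherence is necessary. If $V$ is spanned by the constants and one separating feature, convexity forces a positive coefficient on that feature. The top bin is then always pure, although $\rho$ can be arbitrarily close to $1$.

## 5 PU-Learning

One might expect discarding to correct a bad ranking, since it removes the unlabeled positives that distort the fit. It also removes high-scoring negatives, however, and these then stop contributing to the gradient. Proofs for this section are in Appendices B and C.

**(TED)ⁿ in population.** Start from the PvU minimizer, and repeat the following steps for $t=0,1,2,\dots$

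1. Set $\alpha_t=\alpha^*(\sigma(h))$.
2. Let $Q_t$ be $P_u$ conditioned on its lowest-scoring fraction $1-\alpha_t$.
3. Take finitely many gradient steps on $E_p\log(1+e^{-h})+E_{Q_t}\log(1+e^h)$.

Gradient steps depend on the choice of basis for $V$. We call them *whitened* if the basis is orthonormal in $L^2(P_u)$. All such bases give the same iterates.

**Theorem 3.** *Let $V$ be $\kappa$-incoherent with $\rho\ge20\kappa$. There are an instance and a number*
$$b\ge\alpha(1-\alpha)\rho^2/800$$
*such that (TED)ⁿ, with whitened steps of any sizes in $[0,4\alpha]$, has $\alpha_t=\alpha+b$ for every $t$. Every threshold of every iterate misclassifies at least a fraction $b$ of $P_u$.*

The bound $4\alpha$ is the reciprocal of the smoothness constant of the loss on positives. It therefore covers the usual step sizes for smooth optimization.

**Corollary 1.** *There is an absolute $c>0$ with the following property. Let $\gamma\in[1/d,1]$, and let $V$ contain the affine functions on $\{\pm1\}^d$ and have $\dim V\le\exp(c/\sqrt\gamma)$. Then the conclusion of Theorem 3 holds on some $\gamma$-separated instance, with $b\ge\alpha(1-\alpha)/3200$.*

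For affine models in their ordinary coordinates, the lasting bias can be almost maximal. In the next statement, a *CVIR step* is a full or minibatch gradient step, of any nonnegative size, on any nonnegative weighting of the two losses in step 3. The discarded fraction may be chosen freely.

**Proposition 1.** *For $0<\varepsilon<\alpha/2$ there is a linearly separable instance on five points of $\mathbb R^2$ with the following property. Start the affine model at its PvU minimizer, and take any CVIR steps that each discard a fraction in $[1-\alpha+\varepsilon,1)$. Then every iterate has $\alpha^*\ge1-\varepsilon$, and its error is at least $\min(\alpha,1-\alpha)-\varepsilon$ at every threshold.*

This covers (TED)ⁿ. It also covers warm-started CVIR with the true proportion whenever $\alpha\ge(1+\varepsilon)/2$. Hence the convergence result of [7] does not extend to all linearly separable data, even in the plane.

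## 6 Conclusion and Future Work

For logistic models on fixed incoherent features, guaranteeing a pure top bin requires approximating the Bayes PvU classifier. For margin halfspaces this takes exponentially many features, with or without whitened discarding rounds.

Our results are worst-case statements and are consistent with the experiments in [1]. They do not cover learned features, regularization, or an early-stopped warm start. It also remains open whether a carefully chosen parameterization can evade Theorem 3.

## A Proofs from Section 4

Throughout, $z_0=\log(1/\alpha)>0$, so that $\sigma(z_0)=1/(1+\alpha)$. For a function $\psi$, we write $\psi^\pm(E)$ for the sum of its positive or negative part over a set $E$.

### A.1 Prescribing the minimizer

**Proof of Lemma 1.** Call $\psi$ *admissible* if $\psi\le0$ on $B$ and $\sum\psi v=0$ for all $v\in V$. Testing against $v=1$ gives $\psi^+(A)=\psi^-(A)+\psi^-(B)$. Testing against the function that attains $\rho$ gives $0\ge(1-\rho)\psi^+(A)-\psi^-(A)$. Hence
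$$\psi^-(A)\ge(1-\rho)\psi^+(A),\qquad \psi^-(B)\le\rho\,\psi^+(A).\tag{1}$$

The definition of $\rho$ is a linear program. Its dual provides nonnegative $\mu_1,\mu_2$ on $A$ and $\mu_3$ on $B$ such that $\mu_1-\mu_2-\mu_3$ is admissible, $\mu_1(A)=1$, and $\rho=1-\mu_2(A)=\mu_3(B)$. This admissible function is nonzero and has $\psi^+(A)\le1$, so it attains equality in (1).

Every vector of a subspace is a sum of support-minimal nonzero vectors of that subspace whose nonzero entries agree with it in sign [19]. Apply this in $V^\perp$. Each summand is admissible, and both sides of (1) add over the summands. Each summand therefore attains equality.

Take one summand and normalize it to $\psi^+(A)=1$. By minimality, its multiples are the only elements of $V^\perp$ supported in $S$, which proves the description of $V|_S$. Finally, testing against the function that isolates $x$ gives $|\psi(x)|\le\kappa\|\psi\|_1=2\kappa$. ∎

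The *weight* of a subset of $S$ is the sum of $|\psi|$ over it. We write $\eta=1-\rho$ for the weight of $A_2$.

**Lemma 2.** *Let $h\in V|_S$ satisfy $h<z_0$ on $A_1$ and $h>z_0$ on $A_2$. On $S$, define*
$$G=\begin{cases}|1-(1+\alpha)\sigma(h)|/\alpha&\text{on }A,\\ \sigma(h)&\text{on }B,\end{cases}\qquad m=|\psi|/G.$$
*Suppose that*
$$\alpha\,m(B)=(1-\alpha)\,m(A).\tag{2}$$
*Then $P_u=m/m(S)$, with its conditionals on $A$ and $B$, is an instance whose unique PvU minimizer on $S$ is $h$.*

**Proof.** By (2), $P_u(A)=\alpha$. The partial derivative of $R$ in $h(x)$ is $-P_u(x)[1-(1+\alpha)\sigma(h(x))]/\alpha$ on $A$ and $P_u(x)\sigma(h(x))$ on $B$. In each case it equals $-\psi(x)/m(S)$, so the gradient is orthogonal to $V|_S$. Since $R$ is strictly convex on $\mathbb R^S$, the point $h$ is the unique minimizer over $V|_S$, and all minimizing sequences converge to it. ∎

### A.2 Proof of Theorem 1(a)

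The risk is bounded below and has a Lipschitz gradient, so its gradient on $V$ tends to zero along a minimizing sequence. With $r=1-(1+\alpha)f$, this gives
$$E_p[rv]=(1-\alpha)E_n[fv]\qquad(v\in V).\tag{3}$$
The logits $h_j$ are bounded on the support of $P_p$ and bounded above on that of $P_n$. They therefore converge on $\{f>0\}$, and on that set $f=\sigma(h)$ for some $h\in V$.

Put $J=(1-\alpha)E_nf$ and $b=\alpha^*(f)-\alpha$. Taking $v=1$ in (3) gives $J=E_pr=1-(1+\alpha)E_pf$. Equation (3) also says that $rP_p-(1-\alpha)fP_n$ is admissible, so (1) gives
$$J\le\rho\,E_pr^+,\qquad E_pr^-\ge(1-\rho)J.\tag{4}$$
Integrating $(1-\alpha)q_n(s)\ge b\,q_p(s)$ over $s\in[0,1]$ gives $J\ge bE_pf\ge b(1-J)/2$. Thus
$$b\le3J.\tag{5}$$

**Part 1: the bias.** We may assume that $J>0$. Because $\sigma$ is increasing and $1/4$-Lipschitz, $r\,(z_0-h)\ge2r^2$ on the support of $P_p$. Take $v=z_0-h$ in (3), and use $z_0-h\le\log(1/(\alpha f))$ on $\{f>0\}$. Jensen's inequality gives
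$$2E_pr^2\le(1-\alpha)E_n\Big[f\log\frac1{\alpha f}\Big]\le J\log\frac1{\alpha J}.$$
By (4), $J^2\le\rho^2E_pr^2$, and so $J\le\frac12\rho^2\log(1/(\alpha J))$. Hence either $J\le\rho^2$ or $J\le\frac12\rho^2\log(1/(\alpha\rho^2))$. The first claim follows from (5).

**Part 2: the distance from 1.** Let $\delta=1-\alpha^*(f)$. Since $q_u\ge(1-\delta)q_p$, integration gives $E_u[-\log(1-f)]\ge(1-\delta)E_p[-\log(1-f)]$. The limiting risk is at most $R(0)=\log4$. Therefore
$$E_p\big[-\log(4f(1-f))\big]\le\frac{\delta\log4}{1-\delta}\le\frac{\delta\log 4}{\alpha}.$$
The integrand is nonnegative. Where $r<0$, it is at least $\log((1+\alpha)^2/(4\alpha))>0$. Thus $E_pr^-\le P_p(r<0)\le C\delta$. Now (4) and (5) give $C\delta\ge(1-\rho)(1-\alpha-\delta)/3$, and hence $\delta\ge c(1-\rho)$. ∎

### A.3 Proof of Theorem 1(b)

**Part 1: the bias.** Each point has weight at most $2\kappa\le\rho/10$. Split $B\cap S$ into $B_{\rm top}$ and $B_{\rm bot}$, with weights $w_{\rm top},w_{\rm bot}\ge\rho/3$. For $s>0$, assign these logits:

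| $B_{\rm bot}$ | $A_1$ | $A_2$ | $B_{\rm top}$ |
|---|---|---|---|
| $z_0-s(1+\eta+2w_{\rm top})/w_{\rm bot}$ | $z_0-s$ | $z_0+s$ | $z_0+2s$ |

They satisfy $\sum\psi h=0$, so $h\in V|_S$. As $s\to0$, $m(A)$ diverges while $m(B)$ stays bounded. As $s\to\infty$, the reverse happens. Some $s$ therefore satisfies (2), and Lemma 2 applies.

On $A$ we have $c\min(s,1)\le G\le s/(2\alpha)$. Hence
$$2\alpha/s\le m(A)\le C/\min(s,1).$$
All logits on $B$ are at least $-9s/\rho$, so $m(B)\le2\rho e^{9s/\rho}$. Equation (2) then gives
$$(s/\rho)\,e^{9s/\rho}\ge(1-\alpha)/\rho^2,$$
which implies $s\ge c\rho\log(2/\rho)$.

Every bin that contains a positive contains $B_{\rm top}$. Consequently
$$\alpha^*-\alpha\ge P_u(B_{\rm top})=\frac{\alpha\, m(B_{\rm top})}{m(A)}\ge c\rho\min(s,1)\ge c\rho^2\log(2/\rho).$$

**Part 2: the distance from 1.** Put $\tau=\eta+\kappa$. We may assume that $\tau$ is below a small constant depending on $\alpha$, since otherwise the claim is trivial. Let $G_2\in(0,1)$ be the value of $G$ at a positive point with logit $z_0+1$, and let $L=1/(\alpha G_2)$.

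Split $B\cap S$ into $B_{\rm top}$, $B_{\rm mid}$ and $B_{\rm bot}$, with $w_{\rm top},w_{\rm bot}\in[L\tau,(L+2)\tau]$. Then $w_{\rm mid}=1-O(\tau)$. For $z\in[-1,z_0)$, assign these logits:

| $B_{\rm bot}$ | $A_1$ | $B_{\rm mid}$ | $A_2$ | $B_{\rm top}$ |
|---|---|---|---|---|
| $z-\Delta$ | $z$ | $z+\tau$ | $z_0+1$ | $z_0+2$ |

The equation $\sum\psi h=0$ holds for
$$\Delta=\frac{\eta(z_0+1-z)+w_{\rm top}(z_0+2-z)+w_{\rm mid}\tau}{w_{\rm bot}}\in(0,C].$$
In particular, the logits increase strictly from left to right.

As $z\uparrow z_0$, $m(A)$ diverges while $m(B)$ stays bounded. At $z=-1$, we have $m(B)\ge2w_{\rm mid}=2-O(\tau)$, whereas
$$\frac{1-\alpha}{\alpha}\,m(A)=\frac{1-\alpha}{1-(1+\alpha)\sigma(-1)}+O(\tau)\le1+e^{-1}+O(\tau).$$
Some $z$ therefore satisfies (2), and Lemma 2 applies. Since $m(S)\ge\rho\ge1/2$,
$$P_u(A_2)+P_u(B_{\rm bot})\le C\tau.\tag{6}$$

Moreover, $m(B_{\rm top})\ge L\tau\ge m(A_2)/\alpha$, which says that $P_u(B_{\rm top})\ge P_p(A_2)$. A bin that contains positives but misses $A_1$ thus has ratio at least $1$. A bin that contains $A_1$ has ratio at least $1-P_u(B_{\rm bot})$. Hence $\alpha^*\ge1-C\tau$. ∎

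### A.4 Proof of Theorem 2(a)

View $y\in\{\pm1\}^{2k}$ as $k$ pairs of bits. For $\omega=(s,a)\in\{1,2\}^k\times\{\pm1\}^k$, let $j_\omega(y)$ count the indices $i$ with $a_iy_{i,s_i}=-1$. Put $B_\omega=\{j_\omega=0\}$ and $A_\omega=\{j_\omega\ge1\}$.

**Lemma 3.** *Let $\zeta\in(0,1)$ and $K=\lfloor\sqrt{\zeta k/8}\rfloor$. If a model of dimension $D$ has $\rho\le1-\zeta$ on every pair $(A_\omega,B_\omega)$, then $D\ge\zeta2^{K/2}/10$.*

**Proof.** All probabilities below are uniform.

*Step 1: a functional that vanishes on low degrees.* Let $q$ be a polynomial of degree at most $K$, and let $M=\max_{[0,k]}|q|$. Markov's inequality for polynomials states that $|q'|\le2K^2M/k$ on $[0,k]$. Therefore $M\le\max_{j=1,\dots,k}|q(j)|+\zeta M/4$, and so
$$|q(0)|\le(1+\zeta/2)\max_{j=1,\dots,k}|q(j)|.$$
By Hahn–Banach, there are $\nu_1,\dots,\nu_k$ with $\sum|\nu_j|\le1+\zeta/2$ such that $q(0)=\sum\nu_jq(j)$ for all such $q$. Define
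$$\Lambda_\omega(g)=E[g\mid j_\omega=0]-\sum_{j=1}^k\nu_jE[g\mid j_\omega=j].$$

This functional vanishes on any parity that involves an unselected bit. On the parity $\prod_{i\in I}y_{i,s_i}$, it equals $t_{|I|}\prod_{i\in I}a_i$ for a number with $|t_{|I|}|\le3$. The conditional mean of this parity given $j_\omega=j$ is a polynomial in $j$ of degree at most $|I|$, so $t_{|I|}=0$ when $|I|\le K$.

Expand a fixed $g$ in parities. Averaging $\Lambda_\omega(g)^2$ over $a$ removes the cross terms. A given set of $l$ bits is selected by $s$ with probability at most $2^{-l}$. Parseval's identity thus gives
$$E_\omega\Lambda_\omega(g)^2\le9\cdot2^{-K}Eg^2.\tag{7}$$

*Step 2: truncation.* For each $\omega$, take $v_\omega$ witnessing $\rho\le1-\zeta$, and put $h_\omega=1+\zeta-2v_\omega$. Then $|h_\omega|\le1$ on $A_\omega$, and $h_\omega\ge1+\zeta$ on $B_\omega$.

From these functions, choose a basis $h_{\omega_1},\dots,h_{\omega_r}$ of their span whose determinant has maximal absolute value. Then $r\le D$. By Cramer's rule, every $h_\omega$ is a combination of this basis with coefficients in $[-1,1]$.

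Let $Z=\bigcup_iB_{\omega_i}$, so that $\Pr(Z)\le D2^{-k}$. Put $g_\omega=h_\omega\mathbf 1_{Z^c}$. Each $g_{\omega_i}$ is bounded by $1$, and $g_\omega$ is the same combination of them. Hence (7) gives
$$E_\omega\Lambda_\omega(g_\omega)\le\sum_iE_\omega|\Lambda_\omega(g_{\omega_i})|\le3D2^{-K/2}.$$

On the other hand, $\Lambda_\omega(g_\omega)\ge\zeta/2-2\Pr(Z\mid B_\omega)$. For fixed $s$, the sets $B_\omega$ partition the cube into equal parts, so $E_\omega\Pr(Z\mid B_\omega)=\Pr(Z)$. We conclude that
$$\zeta/2\le2D2^{-k}+3D2^{-K/2}\le5D2^{-K/2}.\qquad∎$$

**Lemma 4.** *For $\zeta,\kappa\in(0,1)$ there is $c=c(\zeta,\kappa)>0$ with the following property. Let $\gamma\in[1/d,1]$, and let $V$ contain the affine functions on $\{\pm1\}^d$ and have $\dim V\le\exp(c/\sqrt\gamma)$. Then there is a $\gamma$-separated pair on which $V$ is $\kappa$-incoherent and $\rho>1-\zeta$.*

**Proof.** Since $\dim V\ge2$, decreasing $c$ lets us assume that $\gamma$ is as small as we wish in terms of $\zeta$ and $\kappa$. Put
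$$k=\lfloor\kappa^2/(9\gamma)\rfloor,\qquad l=\lceil6k/\kappa^2\rceil,\qquad d'=2k+l\le1/\gamma\le d.$$

There is a map $u:\{\pm1\}^{2k}\to\{\pm1\}^l$ with $|\langle u(y),u(y')\rangle|\le\kappa l$ for all $y\ne y'$. Indeed, by Hoeffding's inequality, a random map fails with probability at most $2^{4k}e^{-\kappa^2l/2}<1$.

Embed $y$ in $\{\pm1\}^d$ by repeating $(y,u(y))$ exactly $r=\lfloor d/d'\rfloor$ times and padding with ones. The functions $y'\mapsto\langle u(y),u(y')\rangle/l$ are linear in the embedded point, so $V$ is $\kappa$-incoherent on the image.

The signed sum of the $kr$ selected coordinates separates the images of $A_\omega$ and $B_\omega$. Its margin is
$$\sqrt{r/(kd)}\ge1/\sqrt{2kd'}\ge1/d'\ge\gamma.$$
For small enough $c$ and $\gamma$, the bound in Lemma 3 exceeds $\exp(c/\sqrt\gamma)$. Some $\omega$ must therefore have $\rho>1-\zeta$. ∎

Theorem 2(a) follows by taking $\zeta=\kappa$ small enough and applying Theorem 1(b). ∎

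### A.5 Proof of Theorem 2(b)

Enlarging $A$ and $B$ cannot decrease $\rho$. We may thus assume that each is the full intersection of its halfspace with the cube. There are $2^{O(d^2)}$ such pairs.

Fix a pair, write $\bar x=x/\sqrt d$, and put $t(x)=1+\theta+\gamma-\langle w,\bar x\rangle$. Since both classes are nonempty, $|\theta+\gamma|\le1$. Hence $t\in[-1,1]$ on $A$, and $t\ge1+2\gamma$ on $B$. The Chebyshev polynomial $T_K$ therefore satisfies
$$|T_K(t)|\le1\ \text{ on }A,\qquad T_K(t)\ge M:=\tfrac12(1+2\sqrt\gamma)^K\ \text{ on }B.$$

Regard $T_K(t)$ as a polynomial in $\langle w,\bar x\rangle$. By the recurrence $T_{j+1}=2tT_j-T_{j-1}$, its coefficients have absolute sum at most $7^K$. Thus $T_K(t(x))=\langle W,\Phi(x)\rangle$, where
$$\Phi(x)=(\bar x^{\otimes j})_{j=0}^K,\qquad\|\Phi(x)\|=\sqrt{K+1},\qquad\|W\|\le7^K.$$

The Johnson–Lindenstrauss lemma [20] gives, for any $N$ vectors, a linear map $\Pi$ into dimension $O(\xi^{-2}\log N)$ that changes each inner product by at most $\xi$ times the product of the norms. Apply it to all the vectors $W$ and $\Phi(x)$, with $\xi=7^{-K}/\sqrt{K+1}$. Let $V$ be spanned by the coordinates of $\Pi\Phi$ and the affine functions. Its dimension is $O(d^249^K(K+1))$.

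For every pair, the function $h=\langle\Pi W,\Pi\Phi\rangle\in V$ has $|h|\le2$ on $A$ and $h\ge M-1$ on $B$. Then $(M-1-h)/(M+1)$ witnesses $\rho\le4/(M+1)$. Choose $K=\lceil C'/\sqrt\gamma\rceil$ with $C'=C'(\alpha,\varepsilon)$ large, and apply Theorem 1(a). ∎

## B Analysis of (TED)ⁿ

**Proof of Theorem 3.** We construct an instance whose warm start ranks some negatives above all positives, and then show that every step preserves this ranking.

**Part 1: the instance.** Take $\psi$ from Lemma 1. Split $B\cap S$ into $B_{\rm top}$ and $B_{\rm bot}$, with $w_{\rm top}\in[\rho/10,\rho/5]$. Put $g=(1-\alpha)\rho/40$, and define the logits $h_1$ on $A_1$ and $h_2$ on $A_2$ by
$$\sigma(h_1)=\frac{1-\alpha g}{1+\alpha},\qquad\sigma(h_2)=\frac{1+\alpha g}{1+\alpha}.$$
If $A_2$ is empty, we carry $h_2$ as a formal variable. Then $G=g$ on $A$, $h_1<z_0<h_2$, and
$$h_2-h_1\le2\log\frac{1+g}{1-g}\le\rho/8.$$

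For a logit $h_{\rm top}\ge h_2$, determine $h_{\rm bot}$ by
$$h_1=\eta h_2+w_{\rm top}h_{\rm top}+w_{\rm bot}h_{\rm bot}.\tag{8}$$
Condition (2) asks that $m(B)=(1-\alpha)(1+\eta)/(\alpha g)$, a value of at least $40/\rho$.

At $h_{\rm top}=h_2$, we have $h_{\rm bot}=h_2-(h_2-h_1)/w_{\rm bot}\ge-5/32$, so $m(B)\le3\rho$. As $h_{\rm top}\to\infty$, $m(B)\to\infty$. Some $h_{\rm top}>h_2$ therefore satisfies (2). By Lemma 2 and (8), the warm start obeys
$$h_{\rm bot}<h_1\le h_2<h_{\rm top}.\tag{9}$$

From now on, $G$ and $m$ keep their values at the warm start. We have $G_{\rm top}\ge1/2$, and so $w_{\rm bot}/G_{\rm bot}\ge40/\rho-2w_{\rm top}\ge39/\rho$. It follows that $G_{\rm bot}\le\rho/39\le w_{\rm top}G_{\rm top}$. Define
$$W=\sum|\psi|G=(1+\eta)g+w_{\rm top}G_{\rm top}+w_{\rm bot}G_{\rm bot}.$$
Then
$$g+G_{\rm bot}\le W\le\rho\Big(\frac1{20}+\frac15+\frac1{39}\Big)\le\rho\,(G_{\rm top}-g).\tag{10}$$

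Finally, put
$$b=P_u(B_{\rm top})=\frac{\alpha g\,w_{\rm top}}{(1+\eta)G_{\rm top}},$$
so that $\alpha(1-\alpha)\rho^2/800\le b<\alpha$.

Whenever (9) holds, the best bin consists of $B_{\rm top}$ and all the positives. Thus $\alpha_t=\alpha+b$, and the retained set is exactly $B_{\rm bot}$. Moreover, each threshold either accepts $B_{\rm top}$ or rejects every positive, so its error is at least $b$.

**Part 2: the ranking is preserved.** Suppose that the current logits are constant on the four groups and satisfy (9). The unconstrained negative gradient in $L^2(P_u)$ is $a_i$ on $A_i$, $-a_{\rm bot}$ on $B_{\rm bot}$, and $0$ on $B_{\rm top}$, where
$$a_i=\frac{1-\sigma(h_i)}\alpha,\qquad a_{\rm bot}=\frac{\sigma(h_{\rm bot})}{1-\alpha-b}.$$
We have $0\le a_1-a_2\le(h_2-h_1)/(4\alpha)$. Put $Z=a_1-\eta a_2+w_{\rm bot}a_{\rm bot}$, so that
$$\rho a_1\le Z\le a_1+a_{\rm bot}.\tag{11}$$

A whitened step follows the $L^2(P_u)$ projection of this negative gradient onto $V|_S$. By Lemma 1, the orthogonal complement of $V|_S$ is spanned by $\psi/m=\operatorname{sign}(\psi)\,G$. A step of size $\lambda$ therefore adds $\lambda$ times the following values:

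| $B_{\rm bot}$ | $A_1$ | $A_2$ | $B_{\rm top}$ |
|---|---|---|---|
| $-a_{\rm bot}+ZG_{\rm bot}/W$ | $a_1-Zg/W$ | $a_2+Zg/W$ | $ZG_{\rm top}/W$ |

The logits stay constant on each group. We check the three gaps in (9) using (10) and (11).

- The gap $h_1-h_{\rm bot}$ changes by $\lambda[a_1+a_{\rm bot}-Z(g+G_{\rm bot})/W]\ge0$.
- The gap $h_2-h_1$ decreases by at most $\lambda(a_1-a_2)$, which is at most $h_2-h_1$ because $\lambda\le4\alpha$.
- The gap $h_{\rm top}-h_2$ changes by $\lambda[Z(G_{\rm top}-g)/W-a_2]\ge\lambda(a_1-a_2)\ge0$.

By induction, (9) holds after every step. ∎

**Proof of Corollary 1.** Apply Lemma 4 with $\zeta=1/2$ and $\kappa=1/40$, and then apply Theorem 3. ∎

## C Toy setup

**Proof of Proposition 1.** Use the five groups of Appendix A.3, Part 2, each now a single point. Choose the weights directly: $\eta=\tau$, $\rho=1-\tau$, and $w_{\rm top}=w_{\rm bot}=L\tau$. That construction gives logits $h$ and masses satisfying (2). Take $\tau$ small enough that the bound in (6) is at most $\varepsilon$.

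For a small $\xi>0$, place each point $x$ at $(h(x)-z,\ y(x))$, where
$$y=0\text{ on }A_1,\qquad y=\xi\rho/\eta\text{ on }A_2,\qquad y=-\xi\text{ on the three negatives}.$$
The line $y=-\xi/2$ separates the classes. The function $\psi$ is orthogonal to the constants and to both coordinates, and $h$ is affine with slope $(1,0)$. The gradient computation in Lemma 2 shows that $h$ is the PvU minimizer. It is unique because the points are not collinear.

Let $x_2$ and $x_{\rm bot}$ be the positions of $A_2$ and $B_{\rm bot}$. Both $x_2$ and $-x_{\rm bot}$ have positive first coordinates. For $\xi$ small enough, each of the slopes $(1,0)$, $x_2$ and $-x_{\rm bot}$ therefore gives the strict ranking
$$B_{\rm bot}<A_1<B_{\rm mid}<A_2<B_{\rm top}.$$

Under this ranking, the three highest points have total mass at most $1-\alpha+\varepsilon$, so every permitted step discards them. The point $A_1$ lies at the origin and affects only the intercept. Each step thus adds a nonnegative combination of $x_2$ and $-x_{\rm bot}$ to the slope, and the ranking never changes.

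It follows that $\alpha^*\ge1-\varepsilon$ throughout. A threshold that rejects $A_1$ has error at least $\alpha-\varepsilon$. A threshold that accepts $A_1$ also accepts $B_{\rm mid}$ and $B_{\rm top}$, and so has error at least $1-\alpha-\varepsilon$. ∎
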